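\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Gaussian Noise for Private $e$-values:\\ Short Proofs of Uniqueness and of the Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kuang, Gang and Xia proved that symmetric log-concave noise on the logarithm of an $e$-value must be Gaussian if it attains the Gaussian differential privacy ($\mu$-GDP) curve exactly. This paper gives a simpler proof of their theorem. After the usual Neyman--Pearson reduction, the argument needs only Rolle's theorem and the distance between a parabola and its chord. These show that the distribution function of the noise can meet only one normal distribution function with the prescribed variance, so the two must coincide. We also derive the sharp rejection threshold for the resulting mechanism from one tangent line, which covers both of its regimes. Finally, an example shows that a general trade-off curve does not determine a symmetric log-concave noise distribution, so some property of the Gaussian curve has to be used.
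\end{abstract}

\section{Introduction}

Evidence computed from confidential records can disclose information about the people who supplied them. Differential privacy limits this disclosure by randomizing what is released \citep{dwork2006}. Its Gaussian variant, $\mu$-GDP, asks that neighboring datasets be no easier to tell apart than two unit-variance normal distributions whose means differ by $\mu$ \citep{dong2022}.

When the evidence is an $e$-value \citep{ramdas2025}, the release must also remain nonnegative and keep its null expectation at most one. It is then natural to add noise on the logarithmic scale, and to ask which noise distributions leave none of the privacy budget unused. The main theorem of \citet[Theorem~1]{kuang2026} answers that, among symmetric log-concave distributions, only the Gaussian does. Their threshold calibration and multiple testing procedures are built on the mechanism it singles out.

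In this paper, we prove that theorem at full strength by comparing the noise directly with normal distributions. If the distribution function of the noise meets a normal one of the right variance, then the two densities agree at a sequence of points running to $-\infty$ with bounded gaps. A concave log-density cannot keep returning in this way to two different translates of a parabola.

\subsection{Related Work}

Multiplicative privatization of $e$-values is due to \citet{csillag2026}. The closest work to ours is \citet{kuang2026}, which contains the only earlier proof of the characterization known to us. That proof first turns the privacy condition into a recurrence for the distribution function $F$ of the noise, and uses two boundary arguments to show that the support is the whole line. It then writes $H=\Phi^{-1}\circ F$ as a linear function plus a periodic one and expresses the log-density through $H$ and $H'$. A four-point concavity inequality, translated to both $+\infty$ and $-\infty$, leads to Cauchy's functional equation, whose solution removes the periodic part. We keep the initial reduction to the recurrence and replace everything after it.

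The same recurrence underlies the canonical noise distributions of \citet{awan2023}, who construct a non-Gaussian solution that is not log-concave. \citet[Theorem~3.3]{awan2022} state a uniqueness result for log-concave canonical noise distributions, which might seem to imply the characterization. That uniqueness holds once the trade-off curves for \emph{all} shifts are prescribed; see also \citet[Lemma~15]{awanram2023}. Here only one curve is prescribed, and Appendix~\ref{app:general} shows that the distinction matters.

The general idea of following a recurrence to infinity and applying convexity there is classical. It is used by \citet{kuang2026}, and it goes back at least to the Bohr--Mollerup characterization of the gamma function, whose usual proof also works with chords \citep{artin1964}. Rejection thresholds that exploit independent noise are related to the randomized Markov inequalities of \citet{ramdas2023}.

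\subsection{Our Contributions}

Theorems~\ref{thm:noise} and~\ref{thm:threshold} below are due to \citet{kuang2026}. We contribute their proofs and one example.
\begin{enumerate}
\item \textbf{A comparison proof of the Gaussian characterization.} The recurrence is used only to carry an equality from one point to the next. No functional equation is solved, no formula for the unknown density is derived, and no preliminary analysis of the support is needed.

\item \textbf{A single argument for the sharp threshold.} A tangent to $\log\Phi$ bounds the conditional rejection probability by a multiple of a concave power of the $e$-value. This replaces a ratio maximization in one regime and a piecewise concave majorant in the other.

\item \textbf{A limit on generalization.} We exhibit distinct log-concave distributions, symmetric about zero, with the same trade-off curve for a unit shift.
\end{enumerate}

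\subsection{Organization}

Section~\ref{sec:prelim} fixes notation and recalls the Neyman--Pearson formula for a log-concave shift. Section~\ref{sec:main} states the two theorems and explains the arguments, and Section~\ref{sec:discussion} comments on their scope. Complete proofs are in Appendix~\ref{app:proofs}, and the example is in Appendix~\ref{app:general}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Differential Privacy Framework}

Write $\mathcal D\sim\mathcal D'$ for neighboring datasets, and $\Phi$ and $\phi$ for the standard normal distribution function and density. The trade-off function $T(X,Y)(\alpha)$ is the least Type~II error of a test of the law of $X$ against the law of $Y$ with Type~I error at most $\alpha$. It is unchanged when the same homeomorphism is applied to $X$ and $Y$. A mechanism $\mathcal M$ is $\mu$-GDP if $T(\mathcal M(\mathcal D),\mathcal M(\mathcal D'))\ge G_\mu$ whenever $\mathcal D\sim\mathcal D'$, where
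\[
G_\mu(\alpha)=\Phi\big(\Phi^{-1}(1-\alpha)-\mu\big).
\]

Let $\xi$ have a log-concave density $p$ and distribution function $F$, and let
\[
J=\{x:0<F(x)<1\}.
\]
On this open interval $p$ is positive and continuous, so $F'=p$ there. We take $p=0$ outside $J$. The one fact we need about trade-off functions is
\begin{equation}\label{eq:np}
T(\xi,\xi+t)\big(1-F(x)\big)=F(x-t),\qquad x\in J,\quad t\ge0
\end{equation}
\citep[Proposition~A.3]{dong2022}. Indeed, concavity of $\log p$ makes the likelihood ratio $p(y-t)/p(y)$ nondecreasing in $y$. By the Neyman--Pearson lemma the test rejecting for $y>x$ is optimal, and its two errors are $1-F(x)$ and $F(x-t)$.

\subsection{$e$-values}

An $e$-value for a null hypothesis $H_0$ is a random variable $E\ge0$ satisfying $\mathbb E_{H_0}[E]\le1$. For a positive $e$-value computed from a dataset $\mathcal D$, define its private version and its sensitivity by
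\[
E^{\mathrm{DP}}(\mathcal D)=E(\mathcal D)e^{-\xi},
\qquad
\Delta=\sup_{\mathcal D\sim\mathcal D'}\big|\log E(\mathcal D)-\log E(\mathcal D')\big|,
\]
where $\xi$ is independent of the data. Throughout, $\mu,\Delta\in(0,\infty)$ and $\sigma=\Delta/\mu$. The supremum defining $\Delta$ need not be attained.

\section{Optimal $\mu$-GDP $e$-values}\label{sec:main}

We first identify the noise distribution and then calibrate the test that uses it.

\subsection{Canonical Construction of $\mu$-GDP $e$-values}

\begin{theorem}[Kuang, Gang and Xia, Theorem~1]\label{thm:noise}
Let $\xi$ have a log-concave density that is symmetric about its mean. If
\begin{equation}\label{eq:exhaust}
\inf_{\mathcal D\sim\mathcal D'}T\big(E^{\mathrm{DP}}(\mathcal D),E^{\mathrm{DP}}(\mathcal D')\big)(\alpha)=G_\mu(\alpha)
\qquad\text{for every }\alpha\in(0,1),
\end{equation}
then $\xi\sim\mathcal N(\tau,\Delta^2/\mu^2)$ for some $\tau\in\mathbb R$.
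\end{theorem}

The proof, given in Appendix~\ref{app:noise}, has a simple picture. The graphs of the distribution functions of $\mathcal N(\tau,\sigma^2)$, $\tau\in\mathbb R$, fill the strip $\mathbb R\times(0,1)$, so it suffices to show that the graph of $F$ meets only one of them. By \eqref{eq:exhaust}, a meeting at $x_0$ is repeated at $x_0-\Delta,x_0-2\Delta,\ldots$, and between consecutive meetings the densities must agree somewhere. Log-concavity then keeps $p$ above a fixed multiple of that normal density throughout the left tail. A normal density with a larger mean eventually drops below this bound, so it cannot keep meeting $p$.

\begin{remark}
Symmetry is used only to identify the shifts $t$ and $-t$. The proof therefore also shows that any $\xi$ with a log-concave density and $T(\xi,\xi+\Delta)=G_\mu$ is normal with variance $\Delta^2/\mu^2$.
\end{remark}

For $\xi\sim\mathcal N(\tau,\sigma^2)$ we have $\mathbb E[e^{-\xi}]=e^{\sigma^2/2-\tau}$, so the mechanism preserves the validity of every $e$-value exactly when $\tau\ge\sigma^2/2$. Increasing $\tau$ only shrinks the output. This gives the canonical choice $\tau=\sigma^2/2$ of \citet[Theorem~2]{kuang2026}.

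\subsection{The Noise-Calibrated Threshold}

Since the law of the canonical noise is known, the Markov threshold $1/\alpha$ can be lowered.

\begin{theorem}[Kuang, Gang and Xia, Theorem~3]\label{thm:threshold}
Let $\xi\sim\mathcal N(\sigma^2/2,\sigma^2)$ and $\alpha\in(0,1)$. The equation $\phi(z)/\Phi(z)=\sigma$ has a unique root $z^*$. Put
\[
c^*=
\begin{cases}
\alpha^{-1}\Phi(z^*)\exp\big(-\sigma^2/2-\sigma z^*\big), & \alpha\le\Phi(z^*),\\[3pt]
\exp\big(-\sigma^2/2-\sigma\Phi^{-1}(\alpha)\big), & \alpha>\Phi(z^*).
\end{cases}
\]
Then $c^*$ is the smallest $c$ such that $\mathbb P_{H_0}(Ee^{-\xi}\ge c)\le\alpha$ for every $e$-value $E$ independent of $\xi$.
\end{theorem}

In Appendix~\ref{app:threshold} we show that $\mathbb P(xe^{-\xi}\ge c^*)\le\alpha x^\theta$ for all $x\ge0$, with one exponent $\theta\in(0,1]$. Validity then follows from Jensen's inequality. Sharpness is witnessed by the same extremal $e$-values as in \citet{kuang2026}.

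\section{Discussion}\label{sec:discussion}

The proof of Theorem~\ref{thm:noise} isolates two properties of the normal density. Its logarithm has bounded second derivative, so chords of bounded length stay within a bounded distance of its graph. Also, the ratio of two distinct translates tends to zero or infinity in the left tail. The density in Appendix~\ref{app:general} has the second property but not the first, and uniqueness fails for it.

Equality in \eqref{eq:exhaust} is what carries one meeting point to the next. Our argument therefore does not address the question, raised by \citet{kuang2026}, of which noise is most powerful when the trade-off curve is only required to lie above $G_\mu$.

\newpage
\begin{center}
{\Large Supplementary Material}
\end{center}
Appendix~\ref{app:proofs} proves the two theorems. Appendix~\ref{app:general} concerns other trade-off curves and is not used in those proofs.

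\appendix

\section{Technical Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:noise}}\label{app:noise}

\begin{proof}
The map $y\mapsto\log E(\mathcal D)-\log y$ turns the two outputs in \eqref{eq:exhaust} into $\xi$ and $\xi+t$, where $t=\log E(\mathcal D)-\log E(\mathcal D')$. Reflecting about the mean of $\xi$ lets us replace $t$ by $|t|$. Since $\sup|t|=\Delta$ and $F$ is continuous and nondecreasing, \eqref{eq:np} and \eqref{eq:exhaust} give
\begin{equation}\label{eq:rec}
F(x-\Delta)=G_\mu\big(1-F(x)\big),\qquad x\in J.
\end{equation}
Each normal distribution function $K_\tau(x)=\Phi((x-\tau)/\sigma)$ satisfies the same recurrence on $\mathbb R$, because $\Delta/\sigma=\mu$. Write $k_\tau$ for its density.

Suppose that $K_\tau$ meets $F$, say at $x_0$. As $0<K_\tau<1$, every meeting point lies in $J$, so induction on \eqref{eq:rec} shows that $F=K_\tau$ at $x_0-n\Delta$ for all $n\ge0$. Applying Rolle's theorem between consecutive points, we obtain $y_0>y_1>\cdots$ with
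\begin{equation}\label{eq:rolle}
p(y_n)=k_\tau(y_n),\qquad y_n-y_{n+1}<2\Delta,\qquad y_n\to-\infty.
\end{equation}
On $[y_{n+1},y_n]$, the concave function $\log p$ lies above its chord, which is also the chord of the parabola $\log k_\tau$. Thus, on this interval,
\[
\log p(y)\ \ge\ \log k_\tau(y)-\frac{(y-y_{n+1})(y_n-y)}{2\sigma^2}\ \ge\ \log k_\tau(y)-\frac{\Delta^2}{2\sigma^2}.
\]
Hence $p\ge e^{-\mu^2/2}k_\tau$ on $(-\infty,y_0]$.

If $\tau'>\tau$, then $k_{\tau'}(y)/k_\tau(y)\to0$ as $y\to-\infty$, so $p(y)>k_{\tau'}(y)$ for all sufficiently negative $y$. This rules out \eqref{eq:rolle} for $\tau'$, so $K_{\tau'}$ does not meet $F$. Therefore at most one $K_\tau$ meets $F$. But for every $x\in J$, some $K_\tau$ takes the value $F(x)$ at $x$. So a single $\tau$ satisfies $F=K_\tau$ throughout $J$. Finally, $K_\tau(J)=F(J)=(0,1)$ gives $J=\mathbb R$, and $\xi\sim\mathcal N(\tau,\sigma^2)$.
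\end{proof}

\subsection{Proof of Theorem~\ref{thm:threshold}}\label{app:threshold}

\begin{proof}
Let $h=\phi/\Phi=(\log\Phi)'$. The identity $1/h(z)=\int_0^\infty e^{zs-s^2/2}\,ds$ shows that $h$ decreases strictly and continuously from $\infty$ to $0$. Hence $z^*$ exists and is unique, and $\log\Phi$ is concave. Set
\[
z=\max\{z^*,\Phi^{-1}(\alpha)\},\qquad a=\frac{\Phi(z)}{\alpha}\ge1,\qquad \theta=\frac{h(z)}{\sigma}\in(0,1].
\]
Then $c^*=a\exp(-\sigma^2/2-\sigma z)$. Also $a^\theta=a$, since $\theta=1$ or $a=1$. For $x>0$, the tangent to $\log\Phi$ at $z$ gives
\[
\mathbb P(xe^{-\xi}\ge c^*)
=\Phi\Big(z+\frac1\sigma\log\frac xa\Big)
\le\Phi(z)\Big(\frac xa\Big)^{\theta}
=\alpha x^\theta.
\]
The probability is zero when $x=0$. By independence and Jensen's inequality,
\[
\mathbb P_{H_0}(Ee^{-\xi}\ge c^*)\le\alpha\,\mathbb E_{H_0}[E^\theta]\le\alpha.
\]
For sharpness, let $E$ equal $a$ with probability $1/a$ and zero otherwise. This is an $e$-value whose rejection probability at $c^*$ is $\Phi(z)/a=\alpha$. Since $\xi$ has a positive density, every smaller threshold gives a strictly larger rejection probability.
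\end{proof}

\section{Detailed Discussion on Uniqueness: One Shift vs.\ All Shifts}\label{app:general}

Let $\xi$ have a log-concave density symmetric about zero. By \eqref{eq:np}, it is a canonical noise distribution for $f=T(\xi,\xi+1)$ in the sense of \citet[Definition~2.2]{awan2022}, up to their convention of replacing $\alpha$ by $1-\alpha$. The same formula gives $F(-t)=T(\xi,\xi+t)(1/2)$, so the curves for all $t\ge0$ together determine the law of $\xi$.

Theorem~3.3(2) of \citet{awan2022} starts from such a family of curves and describes the resulting law as the unique log-concave canonical noise distribution for $f$. If this is read as saying that $f$ alone determines the law, it would imply Theorem~\ref{thm:noise}. The next result shows that this stronger reading is false.

\begin{proposition}
There are random variables $\xi_0$ and $\xi_1$ with different laws, each having a log-concave density symmetric about zero, such that $T(\xi_0,\xi_0+1)=T(\xi_1,\xi_1+1)$.
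\end{proposition}

\begin{proof}
Let $\xi_0$ have density $p_0(x)\propto e^{-\cosh x}$ and distribution function $F_0$. Put $\psi(x)=x+\varepsilon\sin(2\pi x)$, with $\varepsilon>0$ so small that, everywhere on $\mathbb R$,
\[
\psi'>0,\qquad (\psi')^2-|\psi''|\ge\tfrac12,\qquad |(\log\psi')''|\le\tfrac12.
\]
Let $\xi_1$ have distribution function $F_1=F_0\circ\psi$, which differs from $F_0$ at $1/4$. Its density $p_1=(p_0\circ\psi)\psi'$ is even because $\psi$ is odd. It is log-concave because $|\sinh|\le\cosh$ gives
\[
(\log p_1)''=-(\psi')^2\cosh\psi-\psi''\sinh\psi+(\log\psi')''
\le-\tfrac12\cosh\psi+\tfrac12\le0.
\]
Given $\alpha\in(0,1)$, choose $x$ with $F_1(x)=F_0(\psi(x))=1-\alpha$. Since $\psi(x-1)=\psi(x)-1$, formula \eqref{eq:np} yields
\[
T(\xi_1,\xi_1+1)(\alpha)=F_1(x-1)=F_0(\psi(x)-1)=T(\xi_0,\xi_0+1)(\alpha).
\]
Both curves equal $1$ at $\alpha=0$ and $0$ at $\alpha=1$.
\end{proof}

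\end{document}
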